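# Scenario Bundles and Vanishing Duality Gaps in Multistage Stochastic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birge and Dempster proposed that the Lagrangian duality gap of a stochastic integer program vanishes as the number of scenarios grows. With one scenario per subproblem this is known to fail. We determine what holds when nonanticipativity is kept inside well-chosen bundles of scenarios and relaxed between them. For $T$ periods, $m$ binary decisions per period, relatively complete recourse and $N$ equally likely scenarios with cost range $M$, some partition into bundles of at most $B$ scenarios has gap at most $c(m,T)M/B$. For $m\ge2$ and $B\le N/2$, the order $1/B$ is best possible on every tree. For unconstrained binary decisions with period costs in $[0,1]$ that couple only consecutive decisions, the worst-case gap has order $\log(1+(2^m-m)^T/B)$, uniformly in $T$ and $B$ for each fixed $m\geq 2$. When continuous variables with Lipschitz costs are added to this last model, we find the exact exponent of $B$.

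**Keywords:** stochastic integer programming, Lagrangian relaxation, duality gap, nonanticipativity, scenario grouping, discrepancy.

## 1. Introduction

Setups and commitments in a schedule must usually be fixed before demands and yields are known. The resulting integer programs are posed on scenario trees that are often too large to handle directly. A standard remedy attaches multipliers to the nonanticipativity constraints and solves each scenario separately (see Carøe and Schultz [1999]). The value of this approach depends on its duality gap.

Birge and Dempster [1996, Theorem 7 and Corollary 2] gave the bound $(Km+1)\rho$ for this gap. Here $K$ counts the non-leaf nodes, $m$ counts the binary variables per period, and $\rho=M/N$ for $N$ equally likely scenarios with cost range $M$. On a tree with $T$ periods and $\nu$ branches per node, the bound has order $1/\nu$. Their argument, however, uses a replacement hypothesis of Bertsekas [1982] that is designed for inequalities, whereas nonanticipativity consists of equations between binary variables. Sen, Higle and Birge [2000] showed that the gap can in fact stay bounded away from zero.

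Later work has taken several directions. Dentcheva and Römisch [2004] compare the gaps of different decompositions. Dey, Molinaro and Xu [2026] bound the gap for random two-stage packing problems. Cifuentes, Dey and Xu [2024] and Zhang and Jiang [2026] close the gap by using nonlinear terms in the Lagrangian.

Another approach places several scenarios in each subproblem (see Birge [1982], Sandıkçı, Kong and Schaefer [2013], Maggioni and Pflug [2016], Escudero, Garín and Unzueta [2016], Bakir *et al* [2020], Ryan *et al* [2020] and the survey of Maggioni and Spinelli [2027]). That literature provides monotone chains of bounds and methods for choosing the groups. The general rate known to us comes from sampling: with $k$ branches per node the error is of order $k^{-1/2}$ up to logarithms (Shapiro [2006]), which is $B^{-1/(2T)}$ for subproblems with $B=k^T$ scenarios.

We study the best partition into such groups, which we call *bundles*, with ordinary linear multipliers between them. Section 2 gives the model. In Section 3 we assume relatively complete recourse and prove a gap bound
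$$c(m,T)\,(G-1)\,\rho$$
for $G$ bundles. The number of subproblems thus replaces the number of nodes in the bound of Birge and Dempster, and their replacement hypothesis is not needed. For fixed $m$, $T$ and $M$, the gap vanishes whenever $G=o(N)$. Their rate $1/\nu$ is obtained with $G=K$, and any $G=o(K)$ gives a faster one. In terms of bundle size, the rate is $1/B$ in place of $B^{-1/(2T)}$.

Section 4 gives matching examples for $m\ge2$. The order $1/B$ is best possible on every tree with equally likely scenarios when $B\le N/2$, so growing bundles are necessary. For a normalized stagewise model we also determine the dependence on the horizon. The critical bundle size is $(2^m-m)^T$.

Section 5 adds $d$ continuous variables that link successive periods, with Lipschitz and possibly nonconvex costs. The worst-case rate becomes $B^{-3/(2T+1)}$ for $d=1$ and $B^{-(d+2)/(2dT)}$ for $d\ge2$, with a logarithmic factor left open at $d=2$.

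Our partitions are built from the value functions of the problem. The results therefore describe the strength of the relaxation, and we do not claim a fast method for finding the bundles.

## 2. The Scenario Model and Bundle Relaxation.

Consider a finite tree whose leaves, the *scenarios* $i=1,\dots,N$, all have depth $T\ge1$. Node $n$ has probability $p_n>0$ and set of children $\mathrm{ch}(n)$. Put $\bar p:=\max_i p_i$.

A decision $s_t\in\{0,1\}^m$ is taken at each node of depth $t=0,\dots,T-1$. In scenario $i$, the path $s=(s_0,\dots,s_{T-1})$ must belong to a nonempty set $S^i$, and it has cost $F^i(s)$. The problem is
$$P:=\min\Big\{\sum_i p_iF^i(s^i):\ s^i\in S^i,\ \ s^i_t=s^{i'}_t\text{ if $i,i'$ share their node of depth }t\Big\}.\tag{1}$$
We write $\operatorname{osc}$ for maximum minus minimum and set $M:=\max_i\operatorname{osc}_{S^i}F^i$.

Variables that affect only their own node can be minimized out and included in $F^i$. Birge and Dempster also allow a continuous part, with feasible set $Y^i\times S^i$ and cost $C^i(y)+D^i(s)$, where $Y^i$ is compact and convex and $C^i$ is continuous and convex. The primal and dual values then split into two terms. The continuous term has no gap, by the minimax theorem, so our bounds for (1) cover that model too.

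**Assumption 1** (relatively complete recourse): *For every node $n$ of depth $t<T$, the set $H_n$ of initial segments $(s_0,\dots,s_t)$ of paths in $S^i$ is the same for all scenarios $i$ through $n$.*

This assumption is in force throughout. In any feasible problem it can be arranged by deleting from $S^i$ the paths that no feasible policy follows.

An *allocation* to $G$ bundles is an array $w_{bi}\ge0$, $b=1,\dots,G$, with $\sum_bw_{bi}=p_i$. Let $w_{bn}$ be the sum of $w_{bi}$ over the scenarios through $n$. Bundle $b$ *visits* $n$ if $w_{bn}>0$, and $g_n$ denotes the number of bundles that visit $n$. Scenario $i$ is *shared* if $g_i\ge2$. A *partition* is an allocation with no shared scenario.

Each bundle chooses its own decision $s_n$ at every non-leaf node that it visits, so that the path of each of its scenarios is feasible. The dual function is
$$D(\lambda):=\sum_b\min\Big[\sum_{i:\,w_{bi}>0}w_{bi}F^i(s^i)+\sum_n\lambda_{bn}\cdot s_n\Big],\tag{2}$$
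where $\sum_b\lambda_{bn}=0$, and $\lambda_{bn}=0$ if $b$ does not visit $n$. The gap is
$$\Delta(w):=P-\sup_\lambda D(\lambda)\ge0.$$
The partition into single scenarios gives the usual scenario dual. Aggregating its constraints, as Birge and Dempster do, restricts $\lambda$ and cannot reduce the gap.

We next introduce the value functions. For $j\in\mathrm{ch}(n)$ and $h\in H_n$, let $V_j(h):=F^j(h)$ if $j$ is a leaf. Otherwise let
$$V_j(h):=\min\{W_j(h,s):(h,s)\in H_j\},\qquad\text{where}\quad W_n:=\sum_{j\in\mathrm{ch}(n)}\frac{p_j}{p_n}V_j .$$
Then $P$ is the minimum of $W_n$ at the root. The *innovations* $v_j:=V_j-W_n$ satisfy $\sum_{j\in\mathrm{ch}(n)}p_jv_j=0$. Suppose scenario $i$ passes through $n_0,\dots,n_T$. Applying $W_j(h,s)\ge V_j(h)=W_n(h)+v_j(h)$ repeatedly gives
$$F^i(s)\ge P+\sum_{t=1}^Tv_{n_t}(s_0,\dots,s_{t-1}),\qquad s\in S^i.\tag{3}$$
This use of value functions is familiar from Rogers [2007] and Brown, Smith and Sun [2010].

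Multipliers can cancel the affine part of an innovation, so we count the dimensions that remain. Let $L_t-1$ be the largest dimension, over nodes $n$ of depth $t-1$, of the span of $\{v_j:j\in\mathrm{ch}(n)\}$ modulo the affine functions on $H_n$. Let $\sigma_t$ be the largest value of $\operatorname{osc}v_j$ over nodes $j$ of depth $t$. Then
$$L_t\le2^{mt}-mt,\qquad\sigma_t\le2M.\tag{4}$$
The first bound follows by restricting functions from $\{0,1\}^{mt}$ to $H_n$. The second holds because each $V_j$ and each $W_n$ lies between the conditional means of $\min F^i$ and $\max F^i$.

We call a problem *stagewise* if $S^i=\{0,1\}^{mT}$ and
$$F^i(s)=f_{n_0}(s_0)+\sum_{t=1}^{T-1}f_{n_t}(s_{t-1},s_t)+f_{n_T}(s_{T-1}),\qquad0\le f_n\le1.\tag{5}$$
Setup costs have this form. Here $V_j$ is the cost already incurred, which is common to all children of $n$, plus a function of the latest decision with oscillation at most one. Thus $v_j$ depends only on the latest decision, and
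$$L_t\le L:=2^m-m,\qquad\sigma_t\le2.\tag{6}$$

## 3. The Binary Case and Balanced Allocation.

An allocation is *balanced* at $n$ if $\sum_{j\in\mathrm{ch}(n)}w_{bj}v_j$ is affine on $H_n$ for every $b$. We measure the failure of balance by
$$e_n(w):=\inf\sum_b\max_{h\in H_n}\Big[A_b(h)-\sum_{j\in\mathrm{ch}(n)}w_{bj}v_j(h)\Big],$$
where the infimum is over affine functions $A_1,\dots,A_G$ whose sum vanishes on $H_n$. For two allocations $w$ and $\tilde w$, put $\delta_j:=\frac12\sum_b|w_{bj}-\tilde w_{bj}|$.

**Lemma 1.** *Every allocation satisfies $\Delta(w)\le\sum_ne_n(w)$, the sum being over non-leaf nodes. If $w$ is balanced at $n$, then every allocation $\tilde w$ satisfies*
$$e_n(\tilde w)\le\sum_{j\in\mathrm{ch}(n)}\delta_j\operatorname{osc}v_j.\tag{7}$$
*In particular, an allocation that is balanced at every node has no gap.*

**Proof.** Choose admissible functions $A_{bn}$ at each node. If $b$ does not visit $n$, add $A_{bn}$ to the function of a bundle that does, and replace $A_{bn}$ by zero. By subadditivity of the maximum, this does not increase the sum defining $e_n$. Next subtract $\sum_bA_{bn}$, which vanishes on $H_n$, from the function of one visiting bundle. The coefficients of the $A_{bn}$ now sum to zero over $b$.

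Charge bundle $b$ the amount $-\sum_nA_{bn}(h_n)$, where $h_n$ is its decision history at $n$. The linear terms of these charges are admissible multipliers in (2), and the constants cancel over $b$. By (3), the charged objective of bundle $b$ is at least
$$P\sum_iw_{bi}-\sum_n\max_{H_n}\Big[A_{bn}-\sum_{j\in\mathrm{ch}(n)}w_{bj}v_j\Big].$$
Summing over $b$ proves the first claim.

For (7), take $A_b=\sum_jw_{bj}v_j$. Then
$$e_n(\tilde w)\le\sum_j\sum_b\max\big[(w_{bj}-\tilde w_{bj})v_j\big].$$
For fixed $j$, the positive coefficients sum to $\delta_j$ and the negative ones to $-\delta_j$. ∎

The next step counts basic variables, as in the Shapley–Folkman theorem. We make the count separately at each node, which causes the number of children to cancel.

**Lemma 2.** *Let $\alpha_1,\dots,\alpha_G>0$ sum to one. There is an allocation with these bundle probabilities that is balanced at every node and satisfies*
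$$\sum_{n\text{ of depth }t}(g_n-1)\le(G-1)L_1\cdots L_t,\qquad t=0,\dots,T.\tag{8}$$

**Proof.** We work down from the root. Suppose the masses $w_{bn}$ are known at a node $n$ of depth $t-1$. Let $\bar v_j\in\mathbb R^{L_t-1}$ be coordinates of $v_j$ modulo affine functions. For the $g_n$ visiting bundles, consider the system
$$w_{bj}\ge0,\qquad\sum_bw_{bj}=p_j\ \text{ for all }j,\qquad\sum_jw_{bj}\,(1,\bar v_j)=(w_{bn},0)\ \text{ for all }b.$$
It has the solution $w_{bj}=w_{bn}p_j/p_n$. The $L_t$ equations of the last bundle follow from the other equations. A basic solution therefore has at most $|\mathrm{ch}(n)|+L_t(g_n-1)$ positive entries. For this solution,
$$\sum_{j\in\mathrm{ch}(n)}(g_j-1)\le L_t(g_n-1),$$
and (8) follows by induction. ∎

It remains to give each shared scenario to one bundle while controlling the error at all nodes together. The last step below is the forest rounding of Lenstra, Shmoys and Tardos [1990].

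**Lemma 3.** *For every allocation $w$ there is a partition $\tilde w$ such that, at every node,*
$$\delta_n\le(g_n-1)\bar p,\qquad\tilde g_n-1\le2(g_n-1).\tag{9}$$
*No bundle gains more than $\bar p$ in probability. If $p_i=1/N$ and all bundle probabilities are multiples of $1/N$, these probabilities are unchanged.*

**Proof.** Process the non-leaf nodes from the bottom up. At node $n$, redistribute the currently shared scenarios below $n$ among the bundles that visit $n$, preserving each bundle's total from those scenarios. Choose a basic solution of this transportation problem. Its support is a forest, so at most $g_n-1$ scenarios below $n$ remain shared.

Up to and including this step, the bundle masses at $n$ still equal $w_{bn}$. A scenario that is not shared is never moved again. All later changes below $n$ thus concern at most $g_n-1$ scenarios. This gives (9), however those scenarios are finally assigned. At a leaf, (9) is immediate.

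After the root is processed, the shared scenarios and their bundles form a forest. Root each component at a bundle, and give each shared scenario to one of its children in the forest. Each bundle receives at most one such scenario. In the equally likely case, the transportation problem at the root has integer data after multiplication by $N$. Its basic solution is then integral, and no scenario remains shared. ∎

These lemmas give the upper bound.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\alpha_1,\dots,\alpha_G>0$ sum to one.*

*(a) There is an allocation with bundle probabilities $\alpha_b$ that has zero gap and at most $(G-1)L_1\cdots L_T$ shared scenarios.*

*(b) There is a partition, with bundle probabilities at most $\alpha_b+\bar p$, for which*
$$\Delta\le\sum_{t=1}^T\sigma_t\min\{1,\ (G-1)\,\bar p\,L_1\cdots L_t\}.\tag{10}$$
*If $p_i=1/N$ and the numbers $N\alpha_b$ are integers, bundle $b$ contains exactly $N\alpha_b$ scenarios.*

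**Proof.** Part (a) follows from Lemmas 1 and 2. For (b), apply Lemma 3 to that allocation. By (8) and (9), the sum of $\delta_j$ over depth $t$ is at most $(G-1)\bar pL_1\cdots L_t$. The sum is also at most one, since $\delta_j\le p_j$. Lemma 1 now gives (10). ∎

**Corollary 1.** *Under Assumption 1, put $\rho:=M\bar p$ and $c(m,T):=2\sum_{t=1}^T\prod_{r=1}^t(2^{mr}-mr)$. The partition in Theorem 1(b) satisfies*
$$\Delta\le c(m,T)(G-1)\rho.$$
*If the scenarios are equally likely, then for every integer $B\ge1$ some partition into bundles of at most $B$ scenarios has $\Delta\le c(m,T)M/B$.*

**Proof.** Substitute (4) into (10). For the second claim, take $G=\lceil N/B\rceil$ and integer bundle sizes at most $B$. Then $(G-1)/N<1/B$. ∎

**Remark.** By (8) and (9), the relaxation dualizes at most $2m(G-1)\sum_{t=0}^{T-1}L_1\cdots L_t$ independent equations. By (4), this number is bounded independently of the size of the tree. If every $L_t$ equals one, then every allocation is balanced and there is no gap. This is the case for stagewise problems with $m=1$.

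## 4. The Worst Case and Matching Examples.

In this section $m\ge2$, scenarios are equally likely, and $B$ is a positive integer. Our examples are stagewise problems with zero cost at the root and, for $j$ of depth $t\geq1$,
$$f_j=\tfrac12+\varphi_j(s_{t-1}),\qquad|\varphi_j|\le\tfrac12,\qquad\sum_{j\in\mathrm{ch}(n)}p_j\varphi_j=0.\tag{11}$$
Every nonanticipative policy has cost $P=T/2$.

For a function $\varphi$ of one decision, let $\ell(\varphi)$ be the supremum of $-\mathbb E_\pi\varphi$ over distributions $\pi$ with mean $(\frac12,\dots,\frac12)$. Given an allocation, draw a bundle $U$ and a scenario jointly with probabilities $w_{bi}$. Write $n_0,\dots,n_T$ for the nodes of the scenario, and put
$$\bar\varphi_t:=\mathbb E[\varphi_{n_t}\mid U,n_{t-1}].$$

**Lemma 4.** *For a problem of the form (11), $\Delta(w)\ge\sum_{t=1}^T\mathbb E\,\ell(\bar\varphi_t)$.*

**Proof.** Each minimum in (2) is at most the expected cost of a randomized policy. Let each bundle draw its decision at each node from a distribution with mean $(\frac12,\dots,\frac12)$. The expected multiplier terms cancel, because $\sum_b\lambda_{bn}=0$. Optimizing these distributions separately gives $D(\lambda)\le T/2-\sum_t\mathbb E\,\ell(\bar\varphi_t)$ for every $\lambda$. ∎

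For $I\subset\{1,\dots,m\}$ and a decision $z\in\{0,1\}^m$, let $\chi_I(z):=\prod_{r\in I}(2z_r-1)$. These functions are orthonormal under the uniform distribution. If $|I|\ge2$, the distributions with densities $1\pm\chi_I$ have mean $(\frac12,\dots,\frac12)$. Therefore
$$\ell\Big(\sum_{|I|\ge2}c_I\chi_I\Big)\ge\max_I|c_I|.\tag{12}$$

We first show that the order in Corollary 1 is correct on every tree.

**Theorem 2.** *Let $m\ge2$, let any tree with $N$ equally likely scenarios be given, and let $B\le N/2$. There is a stagewise problem on this tree for which every partition into bundles of at most $B$ scenarios has $\Delta\ge1/(8B)$.*

**Proof.** Fix a set $R$ of $\lfloor N/(2B)\rfloor$ scenarios, so that $1/(4B)\le\mathbb P(R)\le1/(2B)$. Put $Y_t:=\mathbb P(R\mid n_t)$ and $\varphi_{n_t}:=\frac12(Y_t-Y_{t-1})\chi_{\{1,2\}}$. Lemma 4, (12), Jensen's inequality and the triangle inequality give
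$$2\Delta\ge\sum_t\mathbb E\big|\mathbb E[Y_t-Y_{t-1}\mid U,n_{t-1}]\big|\ge\mathbb E\big|\mathbb P(R\mid U)-\mathbb P(R)\big|.$$
The probability $\mathbb P(R\mid U)$ is either zero or at least $1/B\ge2\mathbb P(R)$. The right side is therefore at least $\mathbb P(R)$. ∎

For fixed $T$ and $m\geq 2$, and $G\ge2$ bundles of equal size, a vanishing gap can thus be guaranteed for all stagewise problems if and only if $G=o(N)$.

We now turn to the dependence on $T$ and $m$. Let $\Gamma(B)$ be the supremum, over $\nu$ and over stagewise problems on the equally weighted $\nu$-ary tree of depth $T$, of the least gap among partitions into bundles of at most $B$ scenarios.

**Theorem 3.** *Let $m\ge2$, $L=2^m-m$ and $\Psi(B):=\sum_{t=1}^T\min\{1,L^t/B\}$.*

*(a) For all $T$ and $B$,*
$$\frac{\Psi(B)}{150L}\le\Gamma(B)\le2\Psi(B).$$
*Thus, for fixed $m$, $\Gamma(B)$ has order $\log(1+L^T/B)$ uniformly in $T$ and $B$.*

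*(b) There is an absolute constant $C$ such that, for $B\ge L^{T+1/2}$,*
$$\frac{L^{T-1/2}}{48B}\le\Gamma(B)\le C\,\frac{L^{T-1/2}}{B}.$$

*(c) If scenarios may be shared, every stagewise problem has an allocation with zero gap and at most $L^T$ scenarios in each bundle. The number $L^T$ cannot be reduced.*

The proof needs two preparations. For the lower bounds, we give each child of a node a *type*, with the same proportions at all nodes of a given depth. Let $\tau_t$ be the type of $n_t$, and let $q_t$ be its conditional distribution given $(U,n_{t-1})$. When the types in period $t$ are equally likely, put $\gamma_t:=\mathbb E\,\mathrm{TV}(q_t)$. Here $\mathrm{TV}(\cdot)$ denotes total variation distance from the uniform distribution.

**Lemma 5.** *Suppose each of the periods $1,\dots,r$ has $\Lambda$ equally likely types, and let $Q_U$ be the distribution of $(\tau_1,\dots,\tau_r)$ given $U$.*

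*(a) $\mathbb E\,\mathrm{TV}(Q_U)\le\gamma:=\gamma_1+\dots+\gamma_r$.*

*(b) Let $r=T-1$ and $a,a'>0$, and consider a partition into bundles of at most $B$ scenarios. Suppose that $\ell(\bar\varphi_t)\ge a\,\mathrm{TV}(q_t)$ for $t<T$ and that $\ell(\bar\varphi_T)\ge0$. Suppose also that $\ell(\bar\varphi_T)\ge a'$ whenever $U$ has at most $2B/\Lambda^{T-1}$ scenarios below $n_{T-1}$. Then $\Delta\ge\min\{a/2,a'\}$.*

**Proof.** Let $Q^{(t)}$ follow $Q_U$ for the first $t$ types and be uniform afterwards. The expected distance between $Q^{(t)}$ and $Q^{(t-1)}$ equals the expected distance from uniform of the distribution of $\tau_t$ given $(U,\tau_1,\dots,\tau_{t-1})$. That distribution is an average of values of $q_t$. By convexity the expected distance is at most $\gamma_t$, and summing gives (a).

For (b), the type sequences with $Q_U$-probability above $2\Lambda^{1-T}$ have total $Q_U$-probability at most $2\,\mathrm{TV}(Q_U)$. Every other sequence belongs to at most $2B/\Lambda^{T-1}$ scenarios of $U$. All scenarios below $n_{T-1}$ have the same sequence, so Lemma 4 gives
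$$\Delta\ge a\gamma+a'\max\{0,1-2\gamma\}\ge\min\{a/2,a'\}.\qquad∎$$

For the upper bound in (b), we remove bundles from a node one at a time. This is a form of the recursive splitting used in multicolor discrepancy (Doerr and Srivastav [2003]). Fix $h^0\in H_n$, put $u_j:=v_j-v_j(h^0)$, and write $u(x):=\sum_{j\in\mathrm{ch}(n)}x_ju_j$. Taking constant functions $A_b$ gives
$$e_n(w)\le\sum_b\|u(w_{b\cdot})\|,\tag{13}$$
where $\|\cdot\|$ is the supremum norm. For any vectors $x,r$ and any $\theta\in[0,1]$,
$$\|u(x)\|+\|u(r-x)\|\le\|u(r)\|+2\|u(x-\theta r)\|.$$
Start with $r=(p_j)$, for which $u(r)=0$. Let each bundle in turn take a part $x$ of the remaining vector $r$, and let the last bundle take what is left. After these $g_n-1$ steps,
$$\sum_b\|u(w_{b\cdot})\|\le2\sum_{\text{steps}}\|u(x-\theta r)\|,\tag{14}$$
where $\theta$ may be chosen separately at each step.

**Proof of Theorem 3.** *Upper bounds.* Take $G=\lceil N/B\rceil$ and integer bundle sizes at most $B$. The upper bound in (a) follows from (6) and (10).

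For (b), we use the theorem of Spencer [1985], combined with the rounding theorem of Lovász, Spencer and Vesztergombi [1986]. For any finite family of vectors in $[-1,1]^k$ and any $\theta\in[0,1]$, some subfamily has a sum within $C_0\sqrt k$, in the supremum norm, of $\theta$ times the total. The constant $C_0$ is absolute.

Start with the partition of Theorem 1(b). At each node of depth $T-1$, reassign the leaves while keeping the number held by each bundle. When a bundle is to receive a fraction $\theta$ of the remaining leaves, apply the quoted result to the vectors $(1,u_j/2)\in[-1,1]^{1+2^m}$. The first coordinate shows that adding or deleting $O(2^{m/2})$ leaves makes the count exact. Since $2^m\le2L$, (13) and (14) give
$$e_n\le C_1\sqrt L\,(\tilde g_n-1)/N$$
with $C_1$ absolute. By (8) and (9), these terms total at most $2C_1L^{T-1/2}/B$. The terms $e_n$ at smaller depths are unchanged, and they total at most $2\sum_{t=1}^{T-1}L^t/B\le4L^{T-1}/B$. This proves the upper bound in (b).

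For (c), we use Carathéodory's theorem at each node, as in the martingale cubature theorem of Beiglböck and Nutz [2014]. The vector $(p_j/p_n)$ lies in the polytope
$$\Big\{q\ge0:\ \sum_jq_j=1,\ \sum_jq_j\bar v_j=0\Big\},$$
whose vertices have at most $L$ positive entries. Express it as the mean of a random vertex, independently at each node. Each joint outcome $b$ defines a distribution on at most $L^T$ scenarios. Multiply this distribution by the probability of $b$ to obtain $(w_{bi})_i$. By independence $w$ is an allocation. It is balanced, so it has no gap.

*First example.* In every period use $L$ equally likely types: the $L-1$ sets $I$ with $|I|\ge2$, and a null type. Put $\psi_I:=\chi_I$, and put $\psi:=0$ for the null type. A child of type $\tau$ receives $\varphi=\frac14(\psi_\tau-\mathbb E\psi_\tau)$. Any multiple of $L$ can serve as $\nu$. Then
$$\bar\varphi_t=\tfrac14\sum_{|I|\ge2}\big(q_t(I)-1/L\big)\chi_I.$$
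The absolute deviation at the null type is at most the sum of the other absolute deviations. Hence (12) gives
$$\ell(\bar\varphi_t)\ge\frac{\mathrm{TV}(q_t)}{4(L-1)}.\tag{15}$$

The function $x\ln x-x+1$ is at most $1-x$ on $[0,1]$. By convexity, it is at most $(x-1)\big(\frac{L\ln L}{L-1}-1\big)$ on $[1,L]$. Averaging over the $L$ values $x=Lq(\tau)$ shows that the entropy of any distribution $q$ on the types satisfies
$$\ln L-\mathrm{Ent}(q)\le\frac{L\ln L}{L-1}\,\mathrm{TV}(q).$$
If every bundle contains at most $B$ scenarios, the chain rule for entropy gives
$$\ln B\ge\mathrm{Ent}(\tau_1,\dots,\tau_T\mid U)\ge\sum_t\mathbb E\,\mathrm{Ent}(q_t)\ge T\ln L-\frac{L\ln L}{L-1}\sum_t\gamma_t.$$
With (15) and Lemma 4, this yields
$$\Delta\ge\frac{T-\log_LB}{4L}.\tag{16}$$
The argument permits shared scenarios, so it completes (c).

*Second example.* Let $B\ge L^T$, and put $k:=\lceil2B/L^{T-1}\rceil\le3B/L^{T-1}$. Keep periods $1,\dots,T-1$ as in the first example. Let $\mathcal I$ consist of the $\kappa:=2^{m-2}$ sets of even size that contain $1$. Note that $L/4\le\kappa\le k$.

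In period $T$, give each type $I\in\mathcal I$ probability $1/(2k)$, and give the null type the remainder. Define $\varphi$ by the same formula as before, and take $\nu$ to be a multiple of $2kL$. Then
$$\bar\varphi_T=\tfrac14\sum_{I\in\mathcal I}\Big(q_T(I)-\frac1{2k}\Big)\chi_I.$$
This function changes sign when the first coordinate is flipped, so its minimum is $-\|\bar\varphi_T\|$. It is unchanged when all coordinates are flipped. Mixing a minimizer equally with its complement gives $\ell(\bar\varphi_T)\ge\|\bar\varphi_T\|$.

If $U$ has at most $k$ scenarios below $n_{T-1}$, each $q_T(I)$ is either zero or at least $1/k$. Orthonormality then gives $\|\bar\varphi_T\|\ge\sqrt\kappa/(8k)$. By (15) and Lemma 5(b),
$$\Gamma(B)\ge\min\Big\{\frac1{8L},\ \frac{L^{T-1/2}}{48B}\Big\},\qquad B\ge L^T.\tag{17}$$
This proves the lower bound in (b).

It remains to prove the lower bound in (a). If $B\ge L^T$, then $\Psi(B)\le2L^T/B$, and (17) gives $\Gamma(B)\ge\Psi(B)/(96L)$. If $B<L^T$, then $\Gamma(B)\ge\Gamma(L^T)\ge1/(48L)$. Together with (16), this gives
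$$\Psi(B)\le T-\log_LB+3\le148L\,\Gamma(B).\qquad∎$$

## 5. The Mixed-Integer Case and Partial Coloring.

Inventories and similar quantities carry continuous information between periods, and they may interact with the binary decisions. We therefore consider (5) with unconstrained decisions in
$$Z:=\{0,1\}^m\times[0,1]^d,\qquad m\ge0,\ d\ge1.$$
The costs $f_n$ are continuous and take values in $[0,1]$. At each non-root node, the cost is 1-Lipschitz, for the maximum norm, in the continuous part of the preceding decision. No convexity is assumed.

Define $\Gamma_d(B)$ for this class in the same way as $\Gamma(B)$, and put
$$\beta:=\tfrac12+\tfrac1d.$$
In this section, positive constants $c$ and $C$ depend only on $m$, $d$ and $T$.

**Theorem 4.** *For the Lipschitz stagewise model with equally likely scenarios, and all $B\ge1$,*
$$\begin{aligned}
cB^{-3/(2T+1)}&\le\Gamma_1(B)\le CB^{-3/(2T+1)},\\
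cB^{-1/T}&\le\Gamma_2(B)\le CB^{-1/T}\ln(2B),\\
cB^{-\beta/T}&\le\Gamma_d(B)\le CB^{-\beta/T}\qquad(d\ge3).
\end{aligned}$$

Lemmas 1, 3, 4 and 5 and inequalities (13) and (14) hold here with the same proofs. Each $u_j$ is now a function on $Z$ that is bounded by $2$ and is 2-Lipschitz in the continuous variables. The span of these functions can have arbitrarily large dimension, so we balance them only approximately.

We use the partial coloring theorem of Lovett and Meka [2015]. Let $a_i\in\mathbb R^k$ and $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le k/16$, and let $\xi^0\in[-1,1]^k$. Then some $\xi\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies
$$|a_i\cdot(\xi-\xi^0)|\le c_i\|a_i\|_2\quad\text{for all }i.$$
They state the theorem for finitely many vectors and for coordinates arbitrarily close to $\pm1$. The present form, with countably many vectors, follows by compactness. The next two lemmas adapt the chaining and sparsification method of Matoušek [1996].

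**Lemma 6.** *There is $k_0=k_0(m,d)$ with the following property. Given $k\ge k_0$ functions $u_j$ as above, weights $\omega_j\in[0,1]$ and $\xi^0\in[-1,1]^k$, some $\xi\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies*
$$\sum_j\omega_j(\xi_j-\xi^0_j)=0,\qquad\Big\|\sum_j\omega_j(\xi_j-\xi^0_j)u_j\Big\|\le Ck^{1-\beta}.$$

**Proof.** Let $Z_l\subset Z$ be the grid of mesh $2^{-l}$, so that $|Z_l|=2^m(2^l+1)^d$. Take $k_0:=32(|Z_0|+1)$, and let $l_0$ be the largest index with $|Z_{l_0}|+1\le k/32$. Then $2^{-l_0}\le Ck^{-1/d}$.

Assign threshold zero to the vector $(\omega_j)_j$ and to the vectors $(\omega_ju_j(z))_j$ for $z\in Z_{l_0}$. For $l>l_0$ and $z\in Z_l$, choose $z'\in Z_{l-1}$ with the same binary part and within distance $2^{-l}$. Assign threshold $C_2\sqrt{l-l_0}$ to the vector $(\omega_j(u_j(z)-u_j(z')))_j$, whose Euclidean norm is at most $2^{1-l}\sqrt k$.

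Since $|Z_l|\le2^{d(l-l_0)}k/32$, the hypothesis of the partial coloring theorem holds for a sufficiently large $C_2=C_2(d)$. Follow the chain $z,z',z'',\dots$ from any grid point down to $Z_{l_0}$. The weighted sum at that point has absolute value at most
$$\sum_{l>l_0}C_2\sqrt{l-l_0}\;2^{1-l}\sqrt k\le Ck^{1/2-1/d}.$$
Continuity extends the bound to all of $Z$. ∎

Write $|x|:=\sum_jx_j$. Put $\zeta(a):=1$ for $d=1$, $\zeta(a):=\ln(2a)$ for $d=2$, and $\zeta(a):=a^{1-\beta}$ for $d\ge3$.

**Lemma 7.** *Let $r\ge0$ be a vector, let $\theta\in[0,1]$, and put $a:=\theta|r|$.*

*(a) For every $k\ge2k_0$ there is $x$ with $0\le x\le r$ and $|x|=a$ such that $\|u(x-\theta r)\|\le Cak^{-\beta}$, and at most $k$ coordinates satisfy $0<x_j<r_j$.*

*(b) If $r$ is a 0–1 vector and $a$ is a positive integer, there is a 0–1 vector $x\le r$ with $|x|=a$ and $\|u(x-\theta r)\|\le C\zeta(a)$.*

**Proof.** Start from $x=\theta r$, and suppose that $k'>k$ coordinates satisfy $0<x_j<r_j$. At least $k'/2$ of them have $x_j\le2a/k'$. On these coordinates put $\varepsilon_j:=\min\{x_j,r_j-x_j\}$, and apply Lemma 6 with $\xi^0=0$ and $\omega_j=k'\varepsilon_j/(2a)$.

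Both updates $(x_j+\varepsilon_j\xi_j)_j$ and $(x_j-\varepsilon_j\xi_j)_j$ preserve the bounds and the total. Each coordinate with $|\xi_j|=1$ reaches a bound under at least one of them. One of the two updates therefore fixes at least $k'/8$ coordinates, and it changes $u(x)$ by at most $Ca(k')^{-\beta}$. Repeat this step. The values of $k'$ decrease geometrically and all exceed $k$, so the errors total at most $Cak^{-\beta}$. This proves (a).

For (b), first apply (a) with $k=2k_0a$. The error is at most $Ca^{1-\beta}\le C\zeta(a)$. While $k'\ge k_0$ fractional coordinates remain, apply Lemma 6 to them with $\omega_j=1$ and $\xi^0_j=2x_j-1$, and set $x_j=(1+\xi_j)/2$. Each step at least halves $k'$ and has error at most $C(k')^{1-\beta}$. These errors total at most $C\zeta(a)$. Finally, round the remaining coordinates while preserving their sum, which is an integer. This adds at most $2k_0$. ∎

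**Proof of Theorem 4.** *Upper bounds.* Put $k:=B^{2/(2T+1)}$ if $d=1$, and $k:=B^{1/T}$ otherwise. Let $\eta:=k^{T-1}/B$. The gap never exceeds $T+1$, so we may suppose that $B$ is large enough for $k\ge2k_0$. Take $G=\lceil N/B\rceil$ and integer bundle sizes at most $B$.

Work down from the root. At each node of depth at most $T-2$, remove the visiting bundles one at a time using Lemma 7(a), with $a=w_{bn}$. Among the bundles that take mass from a child $j$, all but the last take strictly less than its remaining mass. Hence
$$\sum_{j\in\mathrm{ch}(n)}(g_j-1)\le k(g_n-1),$$
and the sum of $g_n-1$ over depth $t\le T-1$ is at most $(G-1)k^t$. By (14), we also have $\sum_b\|u(w_{b\cdot})\|\le Cp_nk^{-\beta}$ at these nodes.

Divide the leaves proportionally among the bundles at their parent, and apply Lemma 3. At nodes of depth at most $T-2$, (13) gives
$$e_n(\tilde w)\le Cp_nk^{-\beta}+4\sum_{j\in\mathrm{ch}(n)}\delta_j.$$
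By (9), these terms total at most $C(k^{-\beta}+\eta)$.

Now reassign the leaves at each node of depth $T-1$ using Lemma 7(b), keeping the number held by each bundle. This leaves the earlier terms unchanged. By (9), there are at most $2\eta N$ removal steps in all. Their sizes $a$ are at most $B$ and sum to at most $N$. By (13) and (14), the nodes of depth $T-1$ contribute at most
$$\frac CN\sum_{\text{steps}}\zeta(a)\le
\begin{cases}C\eta,&d=1,\\ C\eta\ln(2B),&d=2,\\ C\eta^\beta,&d\ge3,\end{cases}$$
where the last case uses Hölder's inequality. For $d=1$ we have $k^{-\beta}=\eta=B^{-3/(2T+1)}$. For $d\ge2$ we have $\eta=1/k=B^{-1/T}$ and $\beta\le1$. Lemma 1 now gives the upper bounds.

*Lower bounds.* Let $\Lambda$ be a power of two, and let $\mathsf H$ be a Hadamard matrix of order $\Lambda$. Choose $4\Lambda$ disjoint open cubes of radius $\varepsilon\ge c\Lambda^{-1/d}$ in $[0,1]^d$, arranged in pairs that are symmetric about the center. Label the pairs $(r,+)$ and $(r,-)$ for $r=1,\dots,\Lambda$. On each cube, consider the tent function given by the distance to its boundary.

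For $\tau=1,\dots,\Lambda$, let $\psi_\tau$ equal $\pm\mathsf H_{\tau r}$ times the tent on both cubes of pair $(r,\pm)$, and zero elsewhere. This function is 1-Lipschitz and ignores the binary variables. Use $\Lambda$ equally likely types, with $\varphi=\frac12(\psi_\tau-\mathbb E\psi_\tau)$.

An equal mixture of the two centers of a pair, with complementary binary parts, has the mean required in the definition of $\ell$. Writing $\mu$ for the uniform distribution on types, we obtain
$$\ell(\bar\varphi_t)\ge\frac\varepsilon2\|\mathsf H^{\top}(q_t-\mu)\|_\infty\ge\frac\varepsilon2\|q_t-\mu\|_2\ge c\Lambda^{-\beta}\,\mathrm{TV}(q_t).\tag{18}$$

For $d\ge2$, use this construction in every period, with the least power of two $\Lambda$ such that $\Lambda^T\ge2B$. Each $Q_U$ has at most $B$ atoms, so $\mathrm{TV}(Q_U)\ge\frac12$. Lemmas 4 and 5(a), with (18), give $\Delta\ge c\Lambda^{-\beta}\ge cB^{-\beta/T}$.

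For $d=1$, use the construction in periods $1,\dots,T-1$, with the least power of two $\Lambda\ge B^{2/(2T+1)}$. Put $k':=\lceil2B/\Lambda^{T-1}\rceil$. Let $\psi$ be the single function given by the construction with one type and radius $1/8$. In period $T$, give a fraction $1/(2k')$ of the children the function $(1-\frac1{2k'})\psi$, and give the others $-\frac1{2k'}\psi$. Take $\nu$ to be a multiple of $2k'\Lambda$.

Then $\bar\varphi_T=(q-\frac1{2k'})\psi$, where $q$ is the conditional frequency of the first kind of child. Hence $\ell(\bar\varphi_T)\ge\frac18|q-\frac1{2k'}|$. If $U$ has at most $k'$ scenarios below $n_{T-1}$, then $q=0$ or $q\ge1/k'$, so $\ell(\bar\varphi_T)\ge1/(16k')$. Lemma 5(b) yields
$$\Delta\ge c\min\{\Lambda^{-3/2},1/k'\}\ge cB^{-3/(2T+1)}.\qquad∎$$

## Conclusion.

The vanishing gap proposed by Birge and Dempster holds when the subproblems are suitably chosen bundles whose size grows, however slowly. For binary decisions with relatively complete recourse, equally likely scenarios and fixed $m$, $T$ and $M$, the rate is $1/B$. It cannot be improved for $m\ge2$. In the stagewise model the critical bundle size is $(2^m-m)^T$, where the subtracted $m$ is the contribution of the linear multipliers. With continuous linking variables and Lipschitz costs the gap still vanishes, but the exponent deteriorates with the horizon.

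Three questions remain. The bounds for $d=2$ differ by a logarithm. The examples in Section 5 are nonconvex in the continuous variables, so convex costs may allow faster rates. Finally, it would be useful to obtain comparable bundles without knowing the value functions.
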